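# The Exact Order of the Berry–Esseen Error for Studentized U-Statistics

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a fixed kernel of degree two with a finite 3/2-th moment, whose projection has finite positive variance. We determine the order of the error in the normal approximation of the studentized U-statistic at every large sample size, up to an additive $O(n^{-1/2})$. An example shows that the lower bound fails if 3/2 is replaced by any smaller exponent. For these kernels we deduce necessary and sufficient conditions for the rate $O(n^{-\delta/2})$, $0<\delta\le1$.

Keywords: Studentized U-statistics, Berry–Esseen bound, lower bound, exact rate.

## 1. Introduction and results

Let $X,Y,X_1,X_2,\dots$ be i.i.d., and let $h$ be a symmetric kernel, centered so that $Eh(X,Y)=0$. Put $h_{ij}=h(X_i,X_j)$ and

$$U_n=\binom n2^{-1}\sum_{i<j\le n}h_{ij},\qquad S_n^2=\frac{4(n-1)}{(n-2)^2}\sum_{i=1}^n\Big(\frac1{n-1}\sum_{j\ne i}h_{ij}-U_n\Big)^2 .$$

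With $T_n=\sqrt nU_n/S_n$ (and $T_n=0$ if $S_n=0$), we study

$$\Delta_n=\sup_x|P(T_n\le x)-\Phi(x)| .$$

Write $g(x)=Eh(x,Y)$ and $\sigma^2=Eg^2$. Throughout we assume the usual conditions for the central limit theorem:

$$0<\sigma^2<\infty,\qquad E|h|^{4/3}<\infty. \tag{1.1}$$

Callaert and Veraverbeke (1981) and Zhao (1983) obtained $\Delta_n=O(n^{-1/2})$ from moments of order 4.5 and 4. Lin (1997) gave the rate $O(n^{-\delta/2})$ under $E|h|^{2+\delta}<\infty$; for $\delta=1$ see also Wang, Jing and Zhao (2000). Jing, Liu, Wang and Zhou (2026) proved that $E|g|^3+E|h|^{5/3}<\infty$ gives $O(n^{-1/2})$, as conjectured by Bentkus, Jing and Zhou (2009). Using kernels that change with $n$, they showed that these exponents are optimal for uniform bounds. Bentkus, Götze and Zitikis (1994) had proved the corresponding optimality without studentization.

These results leave two questions. How large is $\Delta_n$ for a given kernel, and exactly which kernels have Lin's rate? Answers are known for sums (Ibragimov 1966, Hall 1982) and Student's statistic (Hall and Wang 2004). Wang and Weber (2006) found exact rates for U-statistics with non-random normalization. The difficulty for $T_n$ is that large values of $h$ inflate $S_n$ together with $U_n$, and the effects of different kinds of large values can cancel. We show that a moment of order 3/2 prevents this cancellation, and that no lower moment does.

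For $n\ge1$ define

$$d_n(x)=nE\min\{1,h(x,Y)^2/n^3\},\qquad B_n=\{x:d_n(x)\le4\},$$
$$G_n=\{(x,y)\in B_n^2:|h(x,y)|\le n^{3/2}\},\qquad K_n=B_n^2\setminus G_n,$$
$$a_n(x)=n^{-1/2}E(h1_{G_n})(x,Y),\qquad p_n=nP(B_n^c)+n^2P(K_n),$$
$$\lambda_n=p_n+n^{-1}Eh^21_{G_n}+nE\min(1,a_n^4).$$

Let $h_n(x,y)$ equal $h(x,y)$ if $(x,y)\in G_n$ and $|a_n(x)|,|a_n(y)|\le1$, and zero otherwise. Put $\theta_n=Eh_n$, $g_n(x)=Eh_n(x,Y)-\theta_n$, $\sigma_n^2=Eg_n^2$, and

$$\mu=\frac{\sqrt n\,\theta_n}{2\sigma_n},\qquad \kappa_1=\frac{Eg_n^3}{\sigma_n^3\sqrt n},\qquad \kappa_2=\frac{Eg_n(X)g_n(Y)h_n(X,Y)}{\sigma_n^3\sqrt n},$$
$$u_n=-\mu+\frac{\kappa_1}6+\frac{\kappa_2}2,\qquad v_n=\frac{\kappa_1}3+\frac{\kappa_2}2,\qquad \ell_n=\lambda_n+|u_n|+|v_n|.$$

Finally let $\rho_n=nE\min(1,h^2/n^2)$. Note that $\rho_n\le n^{1-p}E|h|^p$ for $0<p\le2$. Below, $N,N'$ are independent standard normal variables and $\phi=\Phi'$.

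**Theorem 1.** *Assume (1.1). There are $c,C>0$, depending on $h$ and the law of $X$, such that for all large $n$*

$$c\,\ell_n-C(\rho_n+n^{-1/2})\le\Delta_n\le C(\ell_n+n^{-1/2}), \tag{1.2}$$

$$\sup_{2\le x\le3}\{P(|T_n|\le x)-P(|N|\le x)\}\ge c\lambda_n-C(\rho_n+n^{-1/2}+\Delta_n^2). \tag{1.3}$$

*In particular, if $E|h|^{3/2}<\infty$, then $\Delta_n+n^{-1/2}\asymp\ell_n+n^{-1/2}$.*

Inequality (1.3) identifies the sign of the error: when $\lambda_n$ dominates the remainder, some two-sided jackknife interval overcovers.

**Theorem 2.** *For every $p\in[4/3,3/2)$ there is a fixed kernel satisfying (1.1) and $E|h|^p<\infty$ such that*
$$\liminf_{n\to\infty}(\Delta_n+n^{-1/2})/\lambda_n=0.$$

**Theorem 3.** *Assume (1.1) and let $0<\delta\le1$. Consider the conditions*

$$P(|g(X)|>t)=O(t^{-2-\delta}),\qquad P_n:=P\Big(\sum_{i<j\le n}h_{ij}^2>n^3\Big)=O(n^{-\delta/2}), \tag{1.4}$$

*supplemented, when $\delta=1$ only, by*

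$$Eg^31(|g|\le\sqrt n)=O(1),\qquad Eg(X)g(Y)(h1_{G_n})(X,Y)=O(1). \tag{1.5}$$

*They imply $\Delta_n=O(n^{-\delta/2})$. If $E|h|^{1+\delta/2}<\infty$, they are also necessary for this rate.*

For $\delta\le2/3$ the extra moment is already contained in (1.1). We do not know whether it can be dropped for $\delta>2/3$, since Theorem 2 concerns only a subsequence of sample sizes.

We have $P_n\le n^2E\min(1,h^2/n^3)$. So Theorem 3 and Hölder's inequality give Lin's rate whenever $E|g|^{2+\delta}+E|h|^{(4+\delta)/3}<\infty$. However, no condition on the distribution of $h$ can characterize the rate $n^{-1/2}$.

**Corollary.** *For $3/2<p<5/3$ there are two kernels satisfying (1.1), with the same joint law of $(g(X),g(Y),h(X,Y))$, such that $\Delta_n=O(n^{-1/2})$ for the first and $\Delta_n\asymp n^{2-3p/2}$ for the second.*

## 2. Proofs

We truncate the kernel and show that the retained and the discarded parts move one test function in the same direction. Truncation by rows and bracketing by polynomial statistics also appear in [12]. Lemma 5 uses a variant of the zero-bias identity [7] and the randomized concentration argument of [5].

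Fix $0<\varepsilon\le\tau\le1$ and define, more generally,

$$A=\{x:d_n(x)\le4\varepsilon^2,\ |a_n(x)|\le\varepsilon\},\qquad h_n=h\,1_{A\times A}\,1(|h|\le\tau n^{3/2}),$$
$$\pi=nP(A^c)+n^2P(X,Y\in A,\ |h|>\tau n^{3/2}).$$

Define $\theta_n,g_n,\sigma_n,\mu,\kappa_1,\kappa_2,u_n,v_n$ from this $h_n$. Section 1 is the case $\varepsilon=\tau=1$. Put

$$\xi=\frac{g_n}{\sigma_n\sqrt n},\qquad \eta(x,y)=\frac{h_n(x,y)-\theta_n-g_n(x)-g_n(y)}{\sigma_n\sqrt n\,(n-2)},$$
$$\beta=nE\xi^4\ge1/n,\qquad\gamma=n^2E\eta^2,\qquad\Gamma=\beta+\gamma .$$

All estimates are for $n\ge n_0(\tau,\varepsilon)$. Constants do not depend on $\tau,\varepsilon$ unless we say so. The $L^2$ norm is written $\|\cdot\|$.

**Lemma 1.** *Let $\bar p_n=\sum_{k\ge0}p_{2^kn}$ and $y_n=\lambda_n+\pi+\bar p_n+Eg^21(|g|>\sqrt n)$. Then $\pi\le C\varepsilon^{-4}\lambda_n$, $y_n\to0$, and*

$$E\min\{n,(g-\sqrt na_n)^2\}\le C\bar p_n, \tag{2.1}$$
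$$\|g_n-g\|^2+Eg^21_{A^c}+\sqrt n|\theta_n|\le Cy_n, \tag{2.2}$$
$$|\xi|+|\eta|\le C\tau,\qquad nE\eta(x,Y)^2\le C\tau^2, \tag{2.3}$$
$$n^{-1}Eh_n^2\le C\Gamma,\qquad c\Gamma\le\lambda_n\le C(\Gamma+\pi). \tag{2.4}$$

*Proof.* Let $t$ run through $n,2n,4n,\dots$. We have $p_t+t^{-1}Eh^21_{G_t}\le2E\min(t^2,h^2/t)$ and $\sum_t\min(t^2,h^2/t)\le C\min(|h|^{4/3},h^2/n)$. By dominated convergence, $\bar p_n+n^{-1}Eh^21_{G_n}\to0$.

Almost every pair lies in $G_t$ for large $t$, so almost everywhere

$$1_{G_n^c}\le\sum_t1_{G_{2t}}\{1_{B_t^c}(x)+1_{B_t^c}(y)+1_{K_t}\}. \tag{2.5}$$

Also, for every $x$,

$$E(h^21_{G_t})(x,Y)\le4t^2,\qquad P((x,Y)\in K_t)\le4/t. \tag{2.6}$$

Outside a set of probability at most $\bar p_n/n$, the point $x$ lies in every $B_t$. There $|g-\sqrt na_n|\le r_1+r_2$, where $r_1,r_2$ are the integrals in $y$ of $|h|$ times the second and third terms of (2.5). Minkowski's inequality and (2.6) give $\|r_1\|\le4\bar p_n$. Moreover $Er_2\le\sum_t(2t)^{3/2}p_t/t^2\le3\bar p_n/\sqrt n$. This proves (2.1). Consequently

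$$nE\min(1,a_n^4)\le C\{E\min(n,g^4/n)+\bar p_n\}, \tag{2.7}$$

and $\lambda_n\to0$.

Let $\bar d(x)=nE[\min(1,h^2/n^3)1_{B_n^2}](x,Y)$. Then
$$\lambda_n=nP(B_n^c)+nE\bar d+nE\min(1,a_n^4),$$
and $\bar d\le d_n\le\bar d+p_n$ on $B_n$. Markov's inequality gives $\pi\le C\varepsilon^{-4}\lambda_n$. Hence $y_n\to0$.

Put $\tilde a(x)=n^{-1/2}Eh_n(x,Y)$, which vanishes off $A$. For $x\in A$, the event $\{Y\notin A\text{ or }|h(x,Y)|>\tau n^{3/2}\}$ has probability at most $5/n$. By Cauchy–Schwarz,

$$(a_n-\tilde a)^2\le5\bar d\le20\varepsilon^2\quad\text{on }A. \tag{2.8}$$

Splitting at $|g|=\sqrt n$ gives $Eg^21_{A^c}+\sqrt nE|g|1_{A^c}\le2y_n$. With (2.1) and (2.8), the same splitting gives $\|\sqrt n\tilde a-g\|^2\le Cy_n$. Centering gives the bound for $g_n-g$.

Next, $|\theta_n|\le2E|g|1_{A^c}+E|h|1_S$, where $S=(A^c)^2\cup(A^2\cap\{|h|>\tau n^{3/2}\})$. We have $P(S)\le2\pi/n^2$, and each section of $S$ has probability at most $4/n$. Thus $E|h|1_{S\cap G_n}\le2\pi/\sqrt n$. By (2.5), (2.6) and Cauchy–Schwarz in each section, $E|h|1_{S\setminus G_n}\le C\bar p_n/\sqrt n$. This proves (2.2).

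Now $\sigma_n\xi=\tilde a+o(1/n)$, and (2.3) follows from (2.8) and the definition of $A$. Orthogonality gives $n^{-1}Eh_n^2\asymp\gamma+1/n$. Also $n^{-1}Eh_n^2\le nE\bar d\le n^{-1}Eh_n^2+9\pi$, while $nE(a_n-\tilde a)^41_A\le CnE\bar d$ by (2.8). These estimates give (2.4). ∎

Let $T'$ be the statistic $T_n$ computed with $h_n$ in place of $h$, without recentering. Then $P(T_n\ne T')\le\pi$. Write $\xi_i=\xi(X_i)$, $\eta_{ij}=\eta(X_i,X_j)$, $\eta_i=\sum_{j\ne i}\eta_{ij}$, and

$$L=\sum\xi_i,\quad D=\sum_{i<j}\eta_{ij},\quad M_1=\sum\xi_i^2-1,\quad M_2=2\sum\xi_i\eta_i,\quad Q=\sum\eta_i^2 .$$

Let $M=M_1+M_2$. Direct calculation gives $T'=W/\sqrt V$ when $V>0$, where

$$\begin{aligned}W&=\mu+L+\tfrac{n-2}{n-1}D=\mu+L+D+R_1,\\ V&=\tfrac n{n-1}\Big\{\sum(\xi_i+\eta_i)^2-\tfrac1n(L+2D)^2\Big\}=1+M+Q+R_2,\end{aligned}$$

and $E|R_1|+E|R_2|\le C/n$. Put

$$\xi^*(y)=nE\xi(X)\eta(X,y),\qquad\omega=nE\xi^{*2}\le\gamma,\qquad \nu=|\kappa_1|+\sqrt\omega+\tau\sqrt\Gamma .$$

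Then $\kappa_1=nE\xi^3$, $\kappa_2=(n-2)E\xi\xi^*$, and $|\kappa_2|\le\sqrt\omega$. For large $n$ we have $\Gamma\le\tau^2$, so $\Gamma\le\nu\le3\sqrt\Gamma$.

**Lemma 2.** *We have*
$$ED^2+EM_1^2+EQ\le2\Gamma,\qquad ED^4+EM_1^4\le C\tau^2\Gamma,\qquad EM_2^2+EQ^2\le C\nu^2.$$

*Proof.* The first bound and the bound for $EM_1^4$ follow from independence and (2.3). Write $\xi_i\eta_{ij}$ as $\xi^*(X_j)/n$ plus a completely degenerate kernel. This gives $EM_2^2\le C(\omega+\tau^2\gamma)$.

Expand $D^4$ and $Q^2$ into products of four factors $\eta_{ij}$, viewed as edges. A product has mean zero if some index occurs only once. By (2.3) and Cauchy–Schwarz, quadruple edges, adjacent double edges and triangles with one doubled edge contribute $O(\tau^2\gamma)$. The only other configurations are disjoint double edges and four-cycles, which contribute $O(\gamma^2)$. ∎

**Lemma 3.** *There is $c_0>0$ with the following property. Put $s=iz$, and write $Z\simeq q(s)$ if*
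$$|EZe^{sL}-q(s)e^{s^2/2}|\le C(\nu\sqrt\Gamma+1/n)e^{-c|z|^2}$$
*for all complex $z$ with $|\operatorname{Im}z|\le1$ and $|z|\le2c_0\sqrt n$. Then*

$$1\simeq1+\frac{\kappa_1s^3}6+\frac{\beta s^4}{24},\qquad D\simeq\frac{\kappa_2s^2}2,\qquad M\simeq(\kappa_1+2\kappa_2)s+\frac{\beta s^2}2,$$
$$Q\simeq\gamma,\qquad D^2\simeq\gamma/2,\qquad M_1^2\simeq\beta,\qquad DM_1\simeq0 .$$

*Proof.* Put $\psi=e^{s\xi}$ and $\vartheta(z)=E\psi$. Since $g_n\to g$ in $L^2$, we have $|\vartheta(t)|\le1-t^2/(4n)$ for real $|t|\le2c_0\sqrt n$, with $c_0$ depending only on $g$. For $t=\operatorname{Re}z$ we have $|\vartheta(z)-\vartheta(t)|\le C(1+|t|)/n$. Hence $|\vartheta|^{n-k}\le Ce^{-c|z|^2}$ for $k\le4$. This absorbs powers of $1+|z|$, which we omit from the $O$ terms.

Taylor's formula gives
$$n(\vartheta-e^{s^2/2n})=\kappa_1s^3/6+\beta s^4/24+O(\tau\beta+1/n).$$
Expanding the $n$-th power to first order proves the first relation. It also gives $\vartheta^{n-k}=e^{s^2/2}+O(\sqrt\Gamma e^{-c|z|^2})$.

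Let $m=\xi^2-1/n$ and $\chi(y)=nE\eta(X,y)\psi(X)$, so that $E\chi=0$. Since $nE|\psi-1-s\xi|^2=O(\beta)$, we have $nE|\chi-s\xi^*|^2=O(\beta\gamma)$, and so $nE|\chi|^2=O(\nu^2)$. By Cauchy–Schwarz and $|\psi-1|=O(\tau)$, the following hold up to $O(\nu\sqrt\Gamma+1/n)$:

$$nE\xi\chi\psi\approx nE\xi\chi=nE\xi^*\psi\approx s\kappa_2,\qquad nE\chi\psi\approx s^2\kappa_2,\qquad nEm\psi\approx s\kappa_1+s^2\beta/2,$$
$$n^2E\eta_{12}^2\psi(X_1)\psi(X_2)\approx\gamma,\qquad nEm^2\psi\approx\beta,\qquad nE\chi^2\psi\approx nE\chi m\psi\approx0 .$$

The relations for $D$ and $M$ follow from
$$EDe^{sL}=\tfrac{n-1}2\vartheta^{n-2}E\chi\psi,\qquad EMe^{sL}=n\vartheta^{n-1}Em\psi+2(n-1)\vartheta^{n-2}E\xi\chi\psi.$$

The other four statistics are sums of products of two factors. Factors with equal index sets give the stated main terms. Distinct overlapping sets give bounded multiples of $nE\chi^2\psi$ or $nE\chi m\psi$. Disjoint sets give products of two of the quantities $nE\chi\psi$ and $nEm\psi$, each of which is $O(\nu)$. Every term carries a factor $\vartheta^{n-k}$ with $k\le4$. ∎

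A *polynomial of order $k$* is a finite sum of square-integrable, possibly vector-valued, functions of at most $k$ observations each. Let $X_0$ be a further independent observation, and let $Z^i$ denote $Z$ with $X_i$ replaced by $X_0$.

**Lemma 4.** *If $Z$ has order $k$, then $\sum_i\|Z^i-Z\|^2\le2k\|Z\|^2$. If $E\varphi=0$, $|\varphi|\le K$ and $nE\varphi^2\le K^2$, then $\|Z\sum_i\varphi(X_i)\|\le C_kK\|Z\|$.*

*Proof.* The first claim follows from the orthogonal Hoeffding decomposition $Z=\sum_{|J|\le k}Z_J$. Write $\varphi_i=\varphi(X_i)$, and let $E_i$ integrate out $X_i$. The $J$-component of $Z\sum\varphi_i$ is
$$\sum_{i\in J}\varphi_iZ_{J\setminus i}+\sum_{i\notin J}E_i(\varphi_iZ_{J\cup i})+\sum_{i\in J}(1-E_i)(\varphi_iZ_J).$$
By Cauchy–Schwarz, the squared norms of these three terms, summed over $J$, are at most $K^2\|Z\|^2$ times $k+1$, $k$ and $k^2$, respectively. ∎

Take $\varphi=(\operatorname{sgn}\xi-E\operatorname{sgn}\xi)/(nE|\xi|)$, so that $|\varphi|\le Cn^{-1/2}$. The function $k(u)=nE\varphi1(\xi>u)$ is nonnegative, and $nE\varphi\Psi(\xi)=\int\Psi'k$ for locally Lipschitz $\Psi$. Taking $\Psi(u)=u$ and $u|u|$ shows that $k$ is the density of a variable $\zeta$ with $E|\zeta|\le Cn^{-1/2}$. We take $\zeta$ independent of the observations.

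**Lemma 5.** *Let $\Lambda$ be a real polynomial and $\Theta$ a vector polynomial, both of order 3. Suppose $\|\Lambda\|+\|\Theta\|+n^{-1/2}\le b$, and let $R=\pm\min(1,|\Theta|^2)$. Then, uniformly in $x$,*
$$P(L+\zeta+\Lambda+R\le x)=P(L+\zeta\le x)-E\Lambda k(x-L)+O(b^2).$$

*Proof.* Put $L^+=L+\xi(X_0)$ and $L'=\sum_{i=1}^n\varphi_i$. Exchanging $X_0$ and $X_i$ leaves $L^+$ unchanged. So for a statistic $Z$,

$$\begin{aligned}E\partial_y\Psi(L+\zeta,Z)&=nE\varphi_0\Psi(L^+,Z)\\&=EL'\Psi(L^+,Z)+\sum_iE\varphi_i\{\Psi(L^+,Z^i)-\Psi(L^+,Z)\}.\end{aligned} \tag{2.9}$$

First let $Z_1,Z_2$ have order 4. Take for $\Psi$ the product of $|Z_1|$ and the value of $y-x$ clipped at $\pm(|Z_2|+2E|\zeta|)$. The left side of (2.9) is at least $\frac12E|Z_1|1(|L-x|\le|Z_2|)$. Bounding the right side by Cauchy–Schwarz and Lemma 4 gives

$$E|Z_1|1(|L-x|\le|Z_2|)\le C\|Z_1\|(\|Z_2\|+n^{-1/2}). \tag{2.10}$$

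The same proof applies to $L^+$ and polynomials in $X_0,\dots,X_n$.

Now take $Z=\Lambda+R$ and $\Psi(y,u)=\int_0^u1(y+v\le x)\,dv$. The left side of (2.9) is the difference of the two probabilities in the lemma. Replace $\Psi(L^+,Z)$ by $\Lambda1(L^+\le x)$ on the right side, and likewise for $Z^i$. The error is at most

$$\begin{aligned}&E|L'|\{|\Theta|^2+|\Lambda|1(|L^+-x|\le|\Lambda|)\}\\&\quad+\frac C{\sqrt n}\sum_iE\{|R^i-R|+|\Lambda^i-\Lambda|1(|L^+-x|\le|\Lambda|+|\Lambda^i|+|\Theta|)\}.\end{aligned}$$

Since $E|R^i-R|\le2b\|\Theta^i-\Theta\|$, Lemma 4 and (2.10) bound this by $Cb^2$. What remains is
$$\sum_iE\varphi_i\Lambda^i1(L^+\le x)=nE\varphi_0\Lambda1(L^+\le x)=-E\Lambda k(x-L).\qquad∎$$

The next expansion has the Edgeworth polynomial of Helmers [10], computed from the truncated kernel and corrected for its mean.

**Lemma 6.** *Let $\Phi_n(x)=\Phi(x)+(u_n+v_nx^2)\phi(x)$. Then*
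$$\sup_x|P(T'\le x)-\Phi_n(x)|\le C(\Gamma+\mu^2+n^{-1/2}).$$

*Proof.* Put $b^2=\Gamma+\mu^2+n^{-1/2}$ and $\Lambda=\mu+D-LM/2$. For a large absolute constant $K$, let $\Theta$ be the vector polynomial
$$K\,(1,L)\otimes(n^{-1/4},\mu+D,M,\eta_1,\dots,\eta_n).$$
Lemmas 2 and 4 give $\|\Lambda\|+\|\Theta\|\le Cb$. Outside an event of probability $O(b^2)$, we have $|\Theta|\le1$ and $|R_1|+|R_2|\le n^{-1/2}$. There $|V-1|\le1/2$, and expanding $V^{-1/2}$ gives $|T'-L-\Lambda|\le|\Theta|^2$.

Add to $\zeta$ an independent variable with first absolute moment $O(n^{-1/2})$ and characteristic function supported in $[-c_0\sqrt n,c_0\sqrt n]$. Call the sum $\tilde\zeta$ and its density $\tilde k$. Lemma 5, applied with both signs, gives
$$P(T'+\tilde\zeta\le x)=P(L+\tilde\zeta\le x)-E\Lambda\tilde k(x-L)+O(b^2).$$

The main term has Fourier–Stieltjes transform $Ee^{it\tilde\zeta}\,E(1+it\Lambda)e^{itL}$. Apply Lemma 3, obtaining $ELMe^{sL}$ by differentiation and Cauchy's estimate. The error in the first relation of that lemma is analytic and vanishes at zero. Thus, for $s=it$ and $|t|\le c_0\sqrt n$,
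$$E(1+s\Lambda)e^{sL}=\{1-(u_n+v_n)s-v_ns^3\}e^{s^2/2}+O(b^2|t|e^{-ct^2}).$$

The first term on the right is the transform of $\Phi_n$. With $F'(x)=P(T'\le x)$, inversion gives $\sup|(F'-\Phi_n)*\tilde k|\le Cb^2$. Finally, $P(|\tilde\zeta|\le Cn^{-1/2})\ge3/4$ and $\Phi_n'$ is bounded. The usual smoothing inequality gives
$$\sup|F'-\Phi_n|\le2\sup|(F'-\Phi_n)*\tilde k|+Cn^{-1/2}.\qquad∎$$

We turn to the lower bound. Fix a smooth even function $f$ that is nonincreasing on $[0,\infty)$, equals 1 on $[-2,2]$, and vanishes outside $[-3,3]$. Then $f(t)=\int_2^31(|t|\le x)|f'(x)|\,dx$.

**Lemma 7.** *If $\tau$ is small enough and $\varepsilon\le\varepsilon_0(\tau)$, then*
$$Ef(T')-Ef(N)\ge c\Gamma-C_\tau(\rho_n+n^{-1/2}+\Delta_n^2+\pi^2).$$

*Proof.* Multiply $f(w/\sqrt v)$ by a smooth cutoff in $v$, equal to 1 on $[1/2,3/2]$ and supported in $[1/4,2]$. Expand at $(L,1)$ with increments $Z_1=(D,M_1)$ and $Z_2=(\mu,M_2+Q)$. Up to
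$$O(|Z_1|^3+|Z_1||Z_2|+|Z_2|^2+|R_1|+|R_2|),$$
which also covers the event $|V-1|>1/2$, the value $f(T')$ equals

$$f+(\mu+D)f'-\tfrac12(M+Q)Lf'+\tfrac12D^2f''-\tfrac12DM_1(f'+Lf'')+\tfrac18M_1^2(3Lf'+L^2f'').$$

Here $f,f',f''$ are evaluated at $L$. By Lemma 2, the remainder has mean $O(\mathcal R)$, where
$$\mathcal R=(\nu+|\mu|)(\sqrt\Gamma+|\mu|)+1/n .$$

Compute the other means by Fourier inversion and Lemma 3. Frequencies above $c_0\sqrt n$ contribute $O(1/n)$, and the main terms containing $\kappa_1,\kappa_2$ vanish by parity. With $f_k=Ef^{(k)}(N)$, Gaussian integration by parts gives

$$\begin{aligned}Ef(T')-Ef(N)&=\tfrac\beta{24}f_4-\tfrac\beta4(2f_2+f_4)-\tfrac\gamma2f_2+\tfrac\gamma4f_2+\tfrac\beta8(4f_2+f_4)+O(\mathcal R)\\&=-\tfrac\beta{12}f_4-\tfrac\gamma4f_2+O(\mathcal R).\end{aligned}$$

Both $f_2=-2\int_2^3x\phi|f'|$ and $f_4=-2\int_2^3(x^3-3x)\phi|f'|$ are negative. It remains to bound $\mathcal R$.

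Choose $\varepsilon$ so that $Eg^21_S\le\tau^2$ whenever $P(S)\le4\varepsilon^2$. For $y\in A$ we have $P(|h(X,y)|>n)\le d_n(y)\le4\varepsilon^2$. Split the inner expectation below at $|h|=n$, and apply Cauchy–Schwarz, (2.2) and (2.4):
$$\omega\le Cn^{-1}E\{E(g_n(X)h_n(X,Y)\mid Y)\}^2\le C(\rho_n+\tau^2\Gamma).$$
Splitting $Eg_n^3$ at $|g_n|=n^{1/4}$ similarly gives $\kappa_1^2\le C(n^{-1/2}+\tau^2\beta)$.

Since $\mu\to0$, Lemma 6 at $x=0$ gives $|\mu|\le C(\Delta_n+\pi+\nu+n^{-1/2})$. Therefore
$$\mathcal R\le\tau\Gamma+2\tau^{-1}(\nu+|\mu|)^2+1/n\le C\tau\Gamma+C_\tau(\rho_n+n^{-1/2}+\Delta_n^2+\pi^2).$$
Now take $\tau$ small. ∎

**Lemma 8.** *For $r\in\mathbb R$ and $q\ge0$ let*
$$\Upsilon(r,q)=Ef\Big(\frac{N+r}{\sqrt{1+q+r^2}}\Big)-Ef(N).$$
*Then $\Upsilon\ge0$, and $\inf\{\Upsilon(r,q):r^2+q\ge s\}>0$ for every $s>0$.*

*Proof.* Let $x\ge2$, $r>0$, $w=\sqrt{1+r^2}$ and $y=xr/w$. The derivative of $P(|N+r|>xw)$ in $r$ is
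$$(1-y)\phi(xw-r)-(1+y)\phi(xw+r).$$
This is negative if $y\ge1$. For $y<1$ it is negative because
$$xrw=\sum_{k\ge0}\frac{y^{2k+1}}{x^{2k}}<\sum_{k\ge0}\frac{y^{2k+1}}{2k+1}=\frac12\log\frac{1+y}{1-y}.$$
So $\Upsilon(r,0)$ increases strictly with $|r|$. Also $\Upsilon$ is continuous and increases strictly with $q$. Compactness finishes the proof. ∎

The calculation works for $x\ge\sqrt3$, a threshold familiar from the conservativeness of the $t$-test [1].

**Lemma 9.** *Fix $\tau$. For each sufficiently small $\varepsilon$ there are $c',C'>0$, depending on $\tau$ and $\varepsilon$, such that*
$$Ef(T_n)-Ef(T')\ge c'\pi-C'\rho_n .$$

*Proof.* Call $i$ a defect if $X_i\notin A$. Call $\{i,j\}$ a defect if $X_i,X_j\in A$ and $|h_{ij}|>\tau n^{3/2}$. Let $J$ count the defects, and put $\Xi=(f(T_n)-f(T'))/\max(J,1)$. Then $|\Xi|\le1$, and

$$Ef(T_n)-Ef(T')=nE[\Xi;\,X_1\notin A]+\tbinom n2E[\Xi;\,\{1,2\}\text{ is a defect}]. \tag{2.11}$$

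Put $H_{ij}=h_{ij}/(\sigma n^{3/2})$, $W_0=\sum_{i<j}H_{ij}$ and $V_0=\sum_i(\sum_{j\ne i}H_{ij})^2$. Then
$$T_n=\frac{n-2}{\sqrt{n(n-1)}}\,\frac{W_0}{\sqrt{V_0-4W_0^2/n}},$$
so $T_n=W_0/\sqrt{V_0}+o_P(1)$ whenever the last ratio is tight.

Let $z_j=g(X_j)/(\sigma\sqrt n)$. Restrict all indices to $m<i,j\le n$, where $m$ is 1 or 2. Lemma 1 with $\varepsilon=\tau=1$ and the Hoeffding decomposition of $h_n$ give

$$\sum_{i<j}H_{ij}=L_0+o_P(1),\qquad\sum_i\Big(\sum_{j\ne i}H_{ij}-z_i\Big)^2=o_P(1),\qquad L_0:=\sum z_j . \tag{2.12}$$

For $m=1$, put $w_j=H_{1j}$, $r=\sum w_j$ and $q=\sum w_j^2$. Whatever the first row is, (2.12) and the triangle inequality give

$$W_0=L_0+r+o_P(1),\qquad\sqrt{V_0}=\Big\{r^2+\sum_{j>1}(z_j+w_j)^2\Big\}^{1/2}+o_P(1). \tag{2.13}$$

*Defective observations.* Let $e_n(x)=E\min(1,h(x,Y)^2/n^2)$, so that $\rho_n=nEe_n$. Condition on $X_1=x_n$ along any sequence with $n\to\infty$, $x_n\notin A$ and $e_n(x_n)\to0$. Then $P(J=1)\to1$. On that event $T'$ is $T_n$ with the first row set to zero, so $T'\Rightarrow N$.

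Let $S=\{y:|h(x_n,y)|>n\}$. Then $P(S)\to0$, and
$$\sum w_j^21(X_j\notin S)+\sum z_j^21(X_j\in S)=o_P(1).$$
Hence $|\sum z_jw_j|=o_P(1)(1+\sqrt q)$, and (2.13) gives
$$T_n=\frac{L_0+r}{\sqrt{1+q+r^2}}+o_P(1).$$

Up to $o_P(1)$, the pair $(r,q)$ equals
$$(r',q')=\Big(\sum w_j1_S(X_j)+E\sum w_j1_{S^c}(X_j),\ \sum w_j^21_S(X_j)\Big).$$
Replace each $X_j\in S$ by an independent draw from the law of $X$ given $X\notin S$. The resulting sample is independent of $(r',q')$. Its centered version of $L_0$ differs from $L_0$ in mean square by $O(Eg^21_S+P(S))=o(1)$. The function $f((z+r)/\sqrt{1+q+r^2})$ is bounded and Lipschitz in $(z,r,q)$. It follows that
$$E(\Xi\mid X_1=x_n)=E\Upsilon(r,q)+o(1).$$

The lower limit of this expression is positive. Otherwise Lemma 8 gives a subsequence on which $r,q\to0$ in probability. Since $q$ is a sum of i.i.d. nonnegative terms, $Ee^{-q}\to1$ forces $d_n(x_n)\to0$. All pairs $(x_n,X_j)$ then lie in $G_n$ with probability tending to one, and Chebyshev's inequality gives

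$$r=(1-1/n)a_n(x_n)/\sigma+o_P(1). \tag{2.14}$$

Thus $a_n(x_n)\to0$, contradicting $x_n\notin A$.

Since the sequence was arbitrary, there are $c',\varrho>0$ such that $E(\Xi\mid X_1=x)\ge c'$ for all large $n$ and all $x\notin A$ with $e_n(x)\le\varrho$. The excluded points satisfy $nP(e_n>\varrho)\le\rho_n/\varrho$.

*Defective pairs.* We claim that, for each small $\varepsilon$, $E(\Xi\mid X_1=x,X_2=y)$ is bounded below by a positive constant for all large $n$ and all defective pairs $(x,y)$. If not, choose $\varepsilon\to0$, then $n\to\infty$ fast enough that $\pi\to0$, and pairs along which this conditional mean has upper limit at most zero.

At both points $d_n$ and $a_n$ tend to zero. As in (2.14), the sums and the sums of squares of their rows over $j\ge3$ are $o_P(1)$. Also $P(J>1)\le\pi+8\varepsilon^2/\tau^2\to0$. With $w=H_{12}$, (2.12) gives
$$T'=L_0+o_P(1),\qquad T_n=\frac{L_0+w}{\sqrt{1+2w^2}}+o_P(1).$$
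The conditional mean is therefore $\Upsilon(w,w^2)+o(1)$. Since $|w|>\tau/\sigma$, this contradicts Lemma 8.

Substituting the two estimates in (2.11) proves the lemma. ∎

**Proof of Theorem 1.** Choose $\tau$, and then $\varepsilon$, so that Lemmas 7 and 9 hold. Add their conclusions and use $\pi\to0$ and (2.4):
$$Ef(T_n)-Ef(N)\ge c\lambda_n-C(\rho_n+n^{-1/2}+\Delta_n^2).$$
The integral representation of $f$ gives (1.3). Hence $\lambda_n\le C(\Delta_n+\rho_n+n^{-1/2})$.

Now take $\varepsilon=\tau=1$. Since $|\mu|\le|u_n|+C\sqrt{\lambda_n}$, Lemmas 1 and 6 give
$$\sup_x|P(T_n\le x)-\Phi_n(x)|\le C(\lambda_n+u_n^2+n^{-1/2}).$$
We have $u_n\to0$ and $\sup|\Phi_n-\Phi|\asymp|u_n|+|v_n|$. Both inequalities in (1.2) follow. ∎

For the remaining proofs we use the bound

$$P_n\le E\min\Big(1,n^{-3}\sum_{i<j}h_{ij}^2\Big)\le\lambda_n. \tag{2.15}$$

It holds because all sample pairs lie in $G_n$, except with probability at most $p_n$.

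**Proof of Theorem 2.** We first find an outlier whose leading effects cancel. Let $\epsilon$ be a random sign independent of $N,N'$, and put
$$b_1=\sqrt{5/6}-1,\qquad b_2=\sqrt{2b_1+1/2},\qquad Z_a=\frac{N+a\epsilon}{\sqrt{1+\{a\epsilon+a^2(b_1N+b_2N')\}^2}} .$$
We claim that

$$\sup_x|P(Z_a\le x)-\Phi(x)|=o(a^4)\qquad(a\downarrow0). \tag{2.16}$$

By monotonicity and the normal tail bound, we may restrict to $|x|,|N'|\le\log(1/a)$. The map
$$t\mapsto x\sqrt{1+\{a\epsilon+a^2(b_1t+b_2N')\}^2}-a\epsilon$$
is a contraction. Thus $Z_a\le x$ if and only if $N\le t_x$, where $t_x$ is its fixed point. Put $y=b_1x+b_2N'$. Substituting $t_x=x-a\epsilon+o(a^{3/2})$ into the map gives, uniformly,
$$t_x=x\sqrt{1+a^2}-a\epsilon+a^3x\epsilon y+a^4x(y^2/2-b_1)+o(a^4).$$

Taylor's formula gives $E\Phi(x\sqrt{1+a^2}-a\epsilon)=\Phi(x)+a^4(x^3-3x)\phi(x)/12+o(a^4)$. Therefore
$$P(Z_a\le x)-\Phi(x)=a^4\phi(x)\Big\{\Big(\frac1{12}+b_1+\frac{b_1^2}2\Big)x^3+\Big(\frac{b_2^2}2-b_1-\frac14\Big)x\Big\}+o(a^4).$$
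Both coefficients vanish, which proves (2.16).

Define $v=v'+iv''\in\mathbb C$ by $v/(1+v)=a^2(b_1+ib_2)$. Then $|v|\asymp a^2$. A rotation of $(N,N')$ shows that

$$\frac{N+r}{\sqrt{|1+v|^2+r^2}}\overset d=Z_a,\qquad\text{where }r=a|1+v|\epsilon+v'N+v''N'. \tag{2.17}$$

Fix $\alpha\in(p-1,1/2)$. We choose integers $n_1<n_2<\cdots$ inductively. An observation has independent coordinates $\epsilon_0$ and $I_k,\epsilon_k,\epsilon_k'$, $k\ge1$. The $\epsilon$'s are random signs, and $I_k$ is Bernoulli with mean $n_k^{-1-\alpha}$.

Start from $h^{(0)}(x,y)=\epsilon_0(x)+\epsilon_0(y)$. Let $g^{(k-1)}$ be the projection of $h^{(k-1)}$, and let $s=\|g^{(k-1)}\|$. With $a=2^{-k}$ and the corresponding $v$, put
$$m_k(x,y)=I_k(x)\big\{s\sqrt{n_k}\,a|1+v|\epsilon_k(x)+n_k\big(v'g^{(k-1)}(y)+v''s\,\epsilon_k'(y)\big)\big\},$$
$$h^{(k)}(x,y)=h^{(k-1)}(x,y)+m_k(x,y)+m_k(y,x).$$

Each $h^{(k)}$ is bounded and centered. Moreover
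$$E|m_k|^p\le C_kn_k^{p-1-\alpha},\qquad\|g^{(k)}-g^{(k-1)}\|\le C_kn_k^{-\alpha/2},$$
where $C_k$ does not depend on $n_k$. Take $n_k$ so large that both bounds are at most $4^{-k}$. Then $h^{(k)}$ converges in $L^p$ to a kernel $h$ with $2/3\le\sigma\le4/3$, and every $s$ lies in the same interval. Also require $n_k^{-1-\alpha}\le2^{-k}n_{k-1}^{-2}$ for $k\ge2$. A sample of size $n_k$ then has all $I_j=0$, $j>k$, except with probability at most $1/n_k$.

Consider the statistic of $h^{(k)}$ at sample size $n=n_k$, as $n_k\to\infty$ with the earlier stages fixed. There are three cases.

- If no observation has $I_k=1$, it is the statistic of the bounded kernel $h^{(k-1)}$. Its distance from $\Phi$ is at most $C_kn^{-1/2}$, by Theorem 1.
- Two or more such observations occur with probability at most $n^{-2\alpha}$.
- Exactly one occurs with probability asymptotic to $n^{-\alpha}$. Conditionally on this event, apply (2.13), with the other pairs having kernel $h^{(k-1)}$. In probability, $\sum(z_j+w_j)^2\to|1+v|^2$ and $q\to|v|^2$. By the central limit theorem, the statistic converges in law to (2.17).

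Since $0<\alpha<1/2$, (2.16) shows that sufficiently large choices of the $n_k$ give
$$\Delta_{n_k}+n_k^{-1/2}=o(2^{-4k}n_k^{-\alpha}).$$
The limit of $q$ and (2.15) give $\lambda_{n_k}\ge c\,2^{-4k}n_k^{-\alpha}$. ∎

**Proof of Theorem 3.** Put $\alpha=\delta/2$ and $\varepsilon=\tau=1$.

We first show that $p_n\le CP_n$ for large $n$. With probability at least $cnP(B_n^c)$, some $X_i$ with $i\le n/2$ lies outside $B_n$. For the first such $i$, the sum $\sum_{j>n/2}\min(1,h_{ij}^2/n^3)$ has conditional mean above 2 and conditional variance at most its mean. By Cantelli's inequality it exceeds 1 with probability at least $1/3$. Next, the number $J'$ of sample pairs in $K_n$ satisfies $EJ'^2\le9EJ'+(EJ')^2$ by (2.6). Hence $P_n\ge P(J'>0)\ge cn^2P(K_n)$.

Choose $1=t_0<\dots<t_m=n$, with $t_j=2^j$ for $j<m$ and $t_m\le2t_{m-1}$. As in (2.5),

$$1_{G_n}\le1_{G_1}+\sum_{j<m}1_{G_{t_{j+1}}}\{1_{B_{t_j}^c}(x)+1_{B_{t_j}^c}(y)+1_{K_{t_j}}\}. \tag{2.18}$$

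With (2.6), this gives $Eh^21_{G_n}\le1+C\sum_jt_jp_{t_j}$. Together with (2.7), it shows that (1.4) implies $\lambda_n=O(n^{-\alpha})$. The converse follows from (2.15) and the bound $nP(|g|>2\sqrt n)\le\lambda_n+C\bar p_n$, which comes from (2.1). So (1.4) is equivalent to $\lambda_n=O(n^{-\alpha})$.

Assume (1.4). Then $y_n=O(n^{-\alpha})$, and so $\mu=O(n^{-\alpha})$. Put $\bar g=g1(|g|\le\sqrt n)$. By Lemma 1,
$$\|g_n-\bar g\|^2+\|g_n1_A-g\|^2=O(n^{-\alpha}),\qquad Eg_n^4+E\bar g^4+Eh^21_{G_n}=O(n^{1-\alpha}).$$
Let $m_1,m_2$ be the two expectations in (1.5). Cauchy–Schwarz now gives
$$\kappa_j=\sigma_n^{-3}n^{-1/2}m_j+O(n^{-\alpha}),\qquad j=1,2.$$
Hence $|u_n|+|v_n|=O(n^{-\alpha})$ if and only if $|m_1|+|m_2|=O(n^{1/2-\alpha})$. For $\delta=1$ this is (1.5).

For $\delta<1$ it is automatic. The bound for $m_1$ follows from the tail of $g$. For $m_2$ use (2.18). By (2.6), the term with $t=t_j$ contributes at most
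$$8\sigma t\,E|g|1_{B_t^c}+(2t)^{3/2}Eg(X)^21_{K_t}\le C\sqrt t\,\{p_t+Eg^21(|g|>\sqrt t)\}=O(t^{1/2-\alpha}),$$
and these terms sum to $O(n^{1/2-\alpha})$.

The conditions of the theorem are therefore equivalent to $\ell_n=O(n^{-\alpha})$. Apply (1.2), noting for necessity that $\rho_n\le n^{-\alpha}E|h|^{1+\alpha}$. ∎

**Proof of the Corollary.** Let $X=(Z,\epsilon,V)$ have independent coordinates, where $Z,\epsilon$ are random signs and $V$ is uniform on $(0,1)$. Write $Y=(Z',\epsilon',V')$ and take
$$h=Z+Z'+\epsilon\epsilon'w^{-1/p}.$$
For the first kernel let $w=1-(1-\min(V,V'))^2$. For the second let $w=V+V'\bmod1$. In both cases $w$ is uniform, $g=Z$ and $E|h|^{3/2}<\infty$. The joint laws therefore agree.

For the first kernel, $\sum_{i<j}h_{ij}^2\le Cn\sum_iV_i^{-2/p}$. Thus $P_n\le nE\min(1,Cn^{-2}V^{-2/p})=O(n^{1-p})$, and Theorem 3 gives $\Delta_n=O(n^{-1/2})$.

For the second, $\sup_xd_n(x)=O(n^{1-3p/2})$. Hence $B_n$ is eventually the whole space, $p_n\asymp n^{2-3p/2}$, and $P_n=O(n^{2-3p/2})$. Theorem 1 gives the lower bound, and Theorem 3 with $\delta=3p-4$ gives the upper bound. ∎
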